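# The Critical Exponent of Semi-Supervised Learning with Hyperedges of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weihs, Bertozzi and Thorpe showed that pairwise-aggregation $p$-energies on random geometric hypergraphs in dimension $d$ propagate finitely many labels only if $p>d$, whatever the size of the hyperedges. We determine how far this condition can be relaxed. We allow any hyperedges with at most $k+1$ vertices and any convex $p$-homogeneous penalties, chosen from the unlabeled sample so that smooth functions have bounded energy. Let $H_k=1+\frac12+\dots+\frac1k$. Every such energy collapses if $p<d/H_k-2$. If $p>d/H_k$, we construct one whose minimizers converge uniformly to a $\mathrm W^{k,p}$ interpolant of the labels. For hyperedges of size three and $d\ge2$, the threshold is exactly $d(2d-1)/(3d-1)$. For quadratic energies, the least $k$ that avoids collapse lies between $1.5^d/\mathrm e$ and $\lceil \mathrm e^{d/2}\rceil$.

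## 1. Introduction

This paper identifies what hyperedges of a given size can achieve in variational semi-supervised learning. The data are $n$ random points in dimension $d$, a fixed number of which carry labels. One extends the labels by minimizing a sum of penalties, each depending on the values at a single hyperedge. The method collapses if, as $n\to\infty$, the labels can be fitted by spikes of vanishing energy.

Weihs, Bertozzi and Thorpe [16] analyzed penalties that sum $p$-th powers of differences over pairs in a hyperedge. With interaction radius $\varepsilon_n$, the problem is well-posed when $n\varepsilon_n^p\to0$ and ill-posed when $n\varepsilon_n^p\to\infty$. Connectivity then forces $p>d$, exactly as for graphs. Their higher-order model avoids this restriction through powers of Laplacians, which couple a growing number of vertices in each term.

How small can $p$ be if hyperedges have at most $k+1$ vertices but are otherwise designed freely? Since $k+1$ points can carry a $k$-th difference, the Sobolev embedding suggests the threshold $d/k$. On a random sample the answer is $d/H_k$, up to an additive error of at most $2$. The benefit of larger hyperedges is therefore only logarithmic in their size.

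The first contribution is the lower bound. With high probability, no $k$ sample points predict the values of smooth functions at a given sample point to accuracy much better than $n^{-H_k/d}$ when $H_k\ll d$. The predicting points need not be nearby, and their coefficients are unrestricted. The proof reveals one coordinate of the sample at a time and bounds the probability that an approximate linear relation survives each new coordinate.

The second contribution is a matching construction. The vertices of a hyperedge are placed successively along a curve, which is bent to pass through each new vertex. The $l$-th vertex can be found at distance roughly $n^{-1/(ld)}$, and the prediction error is the product of these distances. This is the source of the harmonic number.

Section 2 discusses earlier work and records one tool. Section 3 gives the setting and the theorems, Section 4 the proofs, and Section 5 the remaining questions.

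## 2. Background

### 2.1. Related works

**Collapse on graphs and hypergraphs.** The degeneracy of Laplace learning was observed in [13], and the role of $p=d$ in [8]. Slepčev and Thorpe [15] proved the threshold for graphs, and we follow them in deducing collapse from the cost of a spike. The condition $p>d$ reappears for the pairwise-aggregation energies of [20], as shown in [16], and for the max-type energies of [10], as shown by Shi and Burger [14]. Each of these results concerns a specified family of weights and penalties.

**Higher-order regularization.** Powers of graph Laplacians are studied in [21, 7, 18] and their multiscale sums in [16, 17]. Hessian energies based on local polynomial fits appear in [11]. These works do not give lower bounds on the number of vertices that a penalty must couple.

**Stencils on scattered points.** Davydov and Schaback [4] analyze sparse formulas that are exact on polynomials. Exactness of order $s$ on nodes in general position takes $\binom{d+s-1}{d}$ nodes. For rescalings of a fixed node pattern, the order of exactness limits the convergence rate [5]. Our stencils involve several length-scales and reach order $s$ with about $\mathrm e^s$ nodes in every dimension.

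**Technical background.** Combining integral geometry with Bézout's theorem is a standard method in tame geometry [19]. Our compactness argument uses classical Steklov means [6], and our approximation of Sobolev seminorms by differences is in the spirit of [2].

### 2.2. The area formula for polynomial maps

The area formula [9] states that $\int_X|\det Df|=\int\#(X\cap f^{-1}(y))\,dy$ for a $\mathrm C^1$ map $f:\mathbb R^m\to\mathbb R^m$ and measurable $X$. Bézout's inequality [1] states that $m$ polynomial equations of degree at most $m$ in $m$ variables have at most $m^m$ solutions with nonzero Jacobian. Apply both to each $m\times m$ minor and use the Cauchy–Binet formula. For a polynomial map $\Psi:\mathbb R^m\to\mathbb R^{m'}$ of degree at most $m$, this gives

$$\int_{\{|\Psi|\le L\}}\det(D\Psi^\top D\Psi)^{1/2}\,dz\le\binom{m'}{m}(2Lm)^m. \tag{2.1}$$

The bound does not depend on the coefficients of $\Psi$.

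## 3. Main results

### 3.1. General notation and setting

The integers $d,k\ge1$ and the exponent $p\in(1,\infty)$ are fixed, and $n\to\infty$. The sample is $\Omega_n=\{x_1,\dots,x_n\}\subset\Omega$, with empirical measure $\mu_n$. We write $\mathbf 1_x$ for the indicator of a vertex, $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $H_0=0$. Constants $c,C>0$ are independent of $n$ and may change between occurrences.

### 3.2. Variational problems for hypergraph learning

We consider energies

$$\mathcal E_n(u)=\sum_{e\subset\Omega_n,\ |e|\le k+1}\phi_{n,e}(u|_e),\qquad u:\Omega_n\to\mathbb R. \tag{3.1}$$

Weights are absorbed in the penalties $\phi_{n,e}$, and an absent hyperedge has $\phi_{n,e}=0$. Given labels $y_1,\dots,y_N\in\mathbb R$, the learning problem is

$$\inf\{\mathcal E_n(u): u(x_i)=y_i\text{ for }i\le N\}. \tag{3.2}$$

The family $(\mathcal E_n)$ *collapses* if (3.2) tends to zero in probability for every fixed $N$ and all labels. If $\mathcal E_n$ also satisfies a uniform Poincaré inequality, collapse means that the minimizers are asymptotically constant in $\mathrm L^p(\mu_n)$.

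Let $\lambda$ be the uniform probability measure on the unit ball of $\mathbb R^d$. The continuum energy in our construction is

$$\mathcal E_\infty(u)=\int\!\!\int_\Omega|(h\cdot\nabla)^ku(x)|^p\,dx\,d\lambda(h),\qquad u\in \mathrm W^{k,p}(\Omega).$$

### 3.3. Assumptions

*Assumptions on the space.* We use one of the following.

- **S.1** $\Omega$ is a bounded open subset of $\mathbb R^d$. Smooth functions are restrictions of functions in $\mathrm C^\infty(\mathbb R^d)$.
- **S.2** $\Omega$ is the torus $\mathbb R^d/\mathbb Z^d$.

*Assumption on the data.*

- **D.1** The $x_i$ are independent, with a common density bounded above and below by positive constants.

*Assumptions on the energy.*

- **E.1** Each $\phi_{n,e}:\mathbb R^e\to[0,\infty)$ is convex, and $\phi_{n,e}(tu)=t^p\phi_{n,e}(u)$ for $t\ge0$.
- **E.2** The penalties are measurable functions of the unordered set $\Omega_n$.
- **E.3** For each smooth $\varphi$, the sequence $\mathcal E_n(\varphi|_{\Omega_n})$ is bounded in probability.

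Assumption E.1 covers pairwise, max-type and submodular [12] penalties, as well as finite differences with signed coefficients. Under E.2 the hypergraph may depend on the whole point cloud, but not on which points are labeled. Assumption E.3 fixes the normalization and is weaker than pointwise convergence of the energies. The pairwise-aggregation energies of [16] satisfy all three.

### 3.4. Theorem statements

**Theorem 3.1 (Ill-posed case).** *Assume S.1 or S.2, D.1 and E.1–E.3. Suppose that at least one of the following holds:*

$$\text{(a) }\ p<\frac d{H_k}-2;\qquad \text{(b) }\ k<\frac1{\mathrm e}\Big(1+\frac1p\Big)^d;\qquad \text{(c) }\ k\le d\ \text{ and }\ \frac1p>\sum_{l=1}^k\frac1{ld-\binom l2}.$$

*Then there is $c>0$ such that $n^c\,\mathcal E_n(\pm\mathbf 1_{x_i})\to0$ in probability for every fixed $i$. In particular, $(\mathcal E_n)$ collapses.*

**Theorem 3.2 (Well-posed case).** *Assume S.2 and D.1, and suppose that*

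$$\frac1p<\gamma:=\sum_{l=1}^k\frac1{ld-l+1}, \tag{3.3}$$

*which holds whenever $p>d/H_k$. There are energies (3.1) satisfying E.1–E.3 for which the following hold almost surely.*

1. *$\mathcal E_n(\varphi|_{\Omega_n})\to\mathcal E_\infty(\varphi)$ for every smooth $\varphi$.*
2. *For any $N\ge1$ and any labels, $\mathcal E_\infty$ has a unique minimizer $u$ subject to $u(x_i)=y_i$ for $i\le N$. Minimizers $u_n$ of (3.2) exist and satisfy $\max_{i\le n}|u_n(x_i)-u(x_i)|\to0$ and $\mathcal E_n(u_n)\to\mathcal E_\infty(u)$.*

*For $p=2$ these energies are quadratic forms.*

The limit $\mathcal E_\infty(u)$ is positive unless all labels agree, so these energies do not collapse. On the torus, let $p^*(d,k)$ be the infimum of the $p>1$ for which some family satisfying E.1–E.3 does not collapse. The two theorems give the following.

**Corollary 3.3 (Critical exponent).** *For all $d,k\ge1$,*

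$$\frac d{H_k}-2\le p^*(d,k)\le\max\Big(1,\frac d{H_k}\Big).$$

*For $d\ge2$,*

$$p^*(d,1)=d,\qquad p^*(d,2)=\frac{d(2d-1)}{3d-1}.$$

*For fixed $p$, the least $k$ for which collapse can be avoided lies between $\mathrm e^{-1}(1+1/p)^d$ and $\lceil\mathrm e^{d/p}\rceil$.*

For example, (c) and (3.3) give $33.7<p^*(100,10)<34$. Pairwise aggregation requires $p>100$ here, while the Sobolev embedding alone would suggest $p>10$.

**Remark 3.4 (Role of randomness).** On a regular grid, the normalized energy of $k$-th differences along the axes gives a spike a cost of order $n^{kp/d-1}$. This diverges for $p>d/k$. The replacement of $k$ by $H_k$ is thus an effect of random sampling.

**Remark 3.5 (Scope).** Theorem 3.1 does not apply to weights adapted to the labeled points, as in [3], since they violate E.2. Nor does it apply to energies that are bounded only on corrected versions of smooth functions, since they violate E.3.

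## 4. Proofs

### 4.1. The ill-posed case

#### 4.1.1. A volume estimate in one coordinate

For a matrix $W$ with $m$ columns, set $V(W)=\det(I+W^\top W)^{1/2}$. Expansion in principal minors shows that $V(W)$ is at least the volume of the parallelepiped spanned by any subfamily of the columns.

Fix $A,R\ge1$, and write $Z=\operatorname{diag}(z)$ for $z\in\mathbb R^m$. Let $\mathcal Z(W)$ be the closed set of $z\in[-R,R]^m$ for which some $b\in\mathbb R^m$ satisfies

$$2\le|b_i|\le A\quad(1\le i\le m),\qquad |WZ^rb|\le A\quad(0\le r<m).$$

**Lemma 4.1.** *The Lebesgue measure of $\mathcal Z(W)$ is at most $C/V(W)$, where $C$ depends only on $m$, $A$ and $R$.*

*Proof.* Replacing $W$ by $(W^\top W)^{1/2}$, we may assume that $W$ is square. Put $A'=\sqrt{2m}\,A+1$ and

$$G(z)=I+\sum_{r=0}^{m-1}Z^rW^\top WZ^r,\qquad J(z)=\det G(z)^{1/2},$$

$$X=\{(b,z): z\in[-R,R]^m,\ \min_i|b_i|\ge1,\ b^\top G(z)b\le A'^2\}.$$

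We estimate $\int_XJ(z)\,db\,dz$ in two ways.

First let $z\in\mathcal Z(W)$, with witness $b$. If $a^\top G(z)a\le1$, then $|a|\le1$ and hence $(b+a,z)\in X$. These vectors $a$ form an ellipsoid of volume $c/J(z)$. Therefore

$$\int_XJ(z)\,db\,dz\ge c\,|\mathcal Z(W)|.$$

Next fix $b$, let $X_b=\{z:(b,z)\in X\}$, and consider the polynomial map

$$\Psi_b(z)=\big(Zb,\ WZb,\ \tfrac12WZ^2b,\ \dots,\ \tfrac1mWZ^mb\big).$$

We have $D\Psi_b^\top D\Psi_b=\operatorname{diag}(b)\,G(z)\operatorname{diag}(b)$, so the Jacobian of $\Psi_b$ is at least $J(z)$ on $X_b$.

Moreover $|\Psi_b|\le C$ on $X_b$. For all blocks but the last, this follows from the definition of $X$. For the last, the Cayley–Hamilton theorem writes $Z^m$ as a combination of lower powers, with coefficients bounded in terms of $m$ and $R$. Hence (2.1) gives $\int_{X_b}J(z)\,dz\le C$.

Finally, $X_b$ is empty unless $b^\top(I+W^\top W)b\le A'^2$, and such $b$ form a set of volume $C/V(W)$. Thus $\int_XJ(z)\,db\,dz\le C/V(W)$. ∎

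#### 4.1.2. Prediction from $k$ sample points

Consider an array of numbers $\tau_j(l)\in[0,\infty]$, with $0\le j\le d$ and $0\le l\le k$. The entry $\tau_j(l)$ will bound the exponent of the accuracy with which $l$ points can predict in a suitable $j$-dimensional projection.

Call the array *admissible* if it is nondecreasing in $l$, if $\tau_j(0)=0$ for all $j$ and $\tau_0(l)=\infty$ for $l\ge1$, and if

$$\sum_{i=0}^{d-1}\sum_{r=0}^{l-1}\big(\tau_j(l)-\tau_{i\wedge(j-1)}(r)\big)_+\ge l\qquad\text{whenever } j,l\ge1\text{ and }\tau_j(l)<\infty. \tag{4.1}$$

Let $\Phi(x)$ be the vector of all monomials of degree at most $dk$ in $x\in\mathbb R^d$.

**Proposition 4.2.** *Let the $x_i$ be independent, with a common bounded density supported in a bounded subset of $\mathbb R^d$. Let $\tau>\tau_d(k)$ for some admissible array. With probability tending to one, every $S\subset\{2,\dots,n\}$ with $|S|=k$ satisfies*

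$$\operatorname{dist}\big(\Phi(x_1),\operatorname{span}\{\Phi(x_i):i\in S\}\big)\ge n^{-\tau}.$$

*Proof.* Multiply the array by $1+\kappa$, with $\kappa>0$ so small that $\tau>\tau_d(k)$ still holds. The left side of (4.1) is now at least $l+\kappa$.

Let $\mathcal D$ consist of the vectors $(s,s^2,\dots,s^d)$ for integers $1\le s\le d2^k+d$. Any $d$ of them are linearly independent. A *frame* is a list $\omega=(\omega_1,\dots,\omega_j)$ of at most $d$ distinct elements of $\mathcal D$. Set

$$\Phi_\omega(x)=\Big(\prod_{s=1}^j(x\cdot\omega_s)^{r_s}\Big)_{r\in\{0,\dots,k\}^j},\qquad \theta_\omega(T)=\operatorname{dist}\big(\Phi_\omega(x_1),\operatorname{span}\{\Phi_\omega(x_i):i\in T\}\big).$$

For the empty frame, $\Phi_\omega=1$. Extending a frame adds entries to $\Phi_\omega$ and so cannot decrease $\theta_\omega(T)$. In the definition of $\mathcal Z$, take $R$ to bound every $|\Phi_\omega|$ on the support of the density, and take $A=4+2kR$.

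*Step 1: exceptional events.* Fix the following data:

- an index $1\le j\le d$ and a frame $(\omega_1,\dots,\omega_d)$;
- a set $T\subset\{2,\dots,n\}$ of size $l\in[1,k]$, with $U=T\cup\{1\}$;
- integer powers of two $\alpha_{s,i}\in[\frac12,n^{4k}]$, for $s\le d$ and $i\in U$.

Let $\omega^{(s)}$ be the initial segment of the frame of length $(s-1)\wedge(j-1)$. Let $W_s$ have columns $\alpha_{s,i}\Phi_{\omega^{(s)}}(x_i)$ for $i\in U$, and let $z^{(s)}=(x_i\cdot\omega_s)_{i\in U}$. Consider the event

$$z^{(s)}\in\mathcal Z(W_s)\ \text{ for all }s\le d,\qquad\prod_{s=1}^dV(W_s)\ge n^{l+\kappa/2}. \tag{4.2}$$

The vector $(z^{(1)},\dots,z^{(d)})$ has bounded density, and $W_s$ depends only on $z^{(1)},\dots,z^{(s-1)}$. Integrating out $z^{(d)},\dots,z^{(1)}$ in turn with Lemma 4.1 gives

$$\mathbb E\prod_{s=1}^dV(W_s)\,\mathbf 1\{z^{(s)}\in\mathcal Z(W_s)\}\le C.$$

So (4.2) has probability at most $Cn^{-l-\kappa/2}$. For each $l$ there are $O(n^l(\log n)^{d(k+1)})$ choices of the data. Hence, with probability tending to one, none of the events (4.2) occurs.

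With probability $1-O(1/n)$ we also have

$$|(x_i-x_{i'})\cdot\omega|\ge n^{-3}\qquad\text{for all }i\ne i'\text{ and }\omega\in\mathcal D. \tag{4.3}$$

From now on assume that both statements hold and that $n$ is large.

*Step 2: good frames.* Fix $S$. Call a frame $\omega$ of length $j$ *good* if

$$\theta_\omega(T)\ge n^{-\tau_j(|T|)}\qquad\text{for all }T\subset S,$$

where $n^{-\infty}=0$. This condition always holds for $T=\emptyset$, and the empty frame is good.

Let $j\le d$, and suppose that $(\omega_1,\dots,\omega_{j-1})$ and all its initial segments are good. We claim that some extension by one vector is good.

Suppose not. Then each of at least $d2^k$ extensions fails on some nonempty $T\subset S$. By pigeonhole, there are distinct vectors $\omega_j,\dots,\omega_d$ whose extensions all fail on the same $T$. Put $l=|T|$ and $t=\tau_j(l)$, which is finite. In the notation of Step 1,

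$$\theta_{(\omega^{(s)},\omega_s)}(T)<n^{-t}\qquad\text{for all }s\le d. \tag{4.4}$$

For $s\ge j$ this is the failure just described. For $s<j$ it follows by monotonicity from the case $s=j$. Steps 3 and 4 show that (4.4) produces an event (4.2).

*Step 3: the membership conditions.* Fix $s$. By (4.4), there is $a\in\mathbb R^U$ with $a_1=n^t$ and $|\sum_ia_i\Phi_{(\omega^{(s)},\omega_s)}(x_i)|\le1$. Replace each $a_i$ with $|a_i|<1$ by $1$. Writing $w_i=a_i\Phi_{\omega^{(s)}}(x_i)$ and $z_i=x_i\cdot\omega_s$, we obtain

$$|a_i|\ge1,\qquad\Big|\sum_{i\in U}z_i^rw_i\Big|\le A\quad(0\le r\le k). \tag{4.5}$$

In particular $|\sum_ia_iz_i^r|\le A$ for $r\le k$. Testing with the polynomial $\prod_{i'\in U\setminus\{i\}}(z-z_{i'})$ and using (4.3) gives $|a_i|\le Cn^{3k}$.

We can therefore write $a_i=\alpha_{s,i}b_i$, with $2\le|b_i|<4$ and $\alpha_{s,i}$ as in Step 1. Then (4.5) shows that $z^{(s)}\in\mathcal Z(W_s)$.

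*Step 4: the volume condition.* Keep $s$ fixed and let $j'=(s-1)\wedge(j-1)$. Let $T'\subset T$ have $r<l$ elements, where $\tau_{j'}(r)<t$. Since $\omega^{(s)}$ is good, $w_1$ is at distance at least $n^{t-\tau_{j'}(r)}\ge2A$ from $\operatorname{span}\{w_i:i\in T'\}$. By (4.5), $|w_1+\sum_{i\in T}w_i|\le A$. Hence some $w_i$ with $i\in T$ is at distance at least $n^{t-\tau_{j'}(r)}/(2k)$ from that span.

Starting from $T'=\emptyset$, add such indices for as long as $r<l$ and $\tau_{j'}(r)<t$. The volume spanned by the selected vectors is the product of the successive distances. The columns of $W_s$ are $w_i/b_i$, so

$$V(W_s)\ge c\prod_{r=0}^{l-1}n^{(t-\tau_{j'}(r))_+}.$$

Multiplying over $s$ and using the strengthened form of (4.1) gives $\prod_sV(W_s)\ge cn^{l+\kappa}$. Thus (4.2) occurs, a contradiction. This proves the claim of Step 2.

By induction there is a good frame $\omega$ of length $d$. The vector $\Phi_\omega$ is the image of $\Phi$ under one of finitely many fixed linear maps. The distance in the proposition is therefore at least $c\,n^{-\tau_d(k)}\ge n^{-\tau}$. ∎

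#### 4.1.3. Three admissible arrays

**Lemma 4.3.** *Each of the following is the value of $\tau_d(k)$ for some admissible array:*

$$\text{(a) }\ \frac{H_k}{d-2H_k}\ \text{ if }d>2H_k;\qquad\text{(b) }\ (\mathrm ek)^{1/d}-1;\qquad\text{(c) }\ \sum_{l=1}^k\frac1{ld-\binom l2}\ \text{ if }k\le d.$$

*Proof.* In each case we define the entries with $j,l\ge1$ and verify (4.1). Monotonicity in $l$ will be clear.

(a) Put $D=d-2H_k$, and note that $d\ge3$. Define

$$\tau_j(l)=\frac{H_l+\eta_jl}{D},\qquad\text{where }\eta_j=2^{1-j}\text{ for }j<d\text{ and }\eta_d=0.$$

For $j=1$, the left side of (4.1) is $d\tau_1(l)\ge l$.

Now let $j\ge2$, $1\le i\le d-1$ and $i'=i\wedge(j-1)$. Since $\sum_{r<l}H_r=l(H_l-1)$,

$$\sum_{r<l}\big(\tau_j(l)-\tau_{i'}(r)\big)=\frac lD\big(1+\eta_jl-2^{-i'}(l-1)\big)\ge\frac lD\big(1-2^{-i}k\big).$$

The inequality is clear if $i'=i$. Otherwise $i'=j-1$ and $j<d$, so $\eta_j=2^{-i'}$ and it holds as well. Hence the left side of (4.1) is at least

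$$\frac lD\big(d-1-f(k)\big),\qquad f(k)=\sum_{i\ge1}\min(1,2^{-i}k).$$

We have $f(1)=1$, and $f(m)-f(m-1)=\sum_{2^i\ge m}2^{-i}\le2/m$ for integers $m\ge2$. So $f(k)\le2H_k-1$, which gives (4.1).

(b) Put $F_j(t)=\mathrm e^{-1}\sum_{r=0}^j\binom drt^r$, so that $F_0\le F_1\le\dots\le F_d\le\mathrm e^{dt-1}$ for $t\ge0$. Define $t=\tau_j(l)$ by $F_j(t)=l$. Then $t\ge1/d$.

For $0\le i'<j$ and $0<s<t$, the number of $r<l$ with $\tau_{i'}(r)<s$ equals

$$\lceil F_{i'}(s)\rceil\ge F_{i'}(s)+(1-\mathrm e^{ds-1})_+.$$

Integrate over $s\in(0,t)$, and sum over $i$ with $i'=i\wedge(j-1)$. The left side of (4.1) is then at least

$$\mathrm e^{-1}\sum_{r=0}^{j-1}(d-r)\binom dr\frac{t^{r+1}}{r+1}+d\int_0^{1/d}(1-\mathrm e^{ds-1})\,ds=\big(F_j(t)-\mathrm e^{-1}\big)+\mathrm e^{-1}=l.$$

Since $F_d(t)=\mathrm e^{-1}(1+t)^d$, the value of $\tau_d(k)$ is as stated.

(c) Put $t_l=\sum_{m=1}^l\big(md-\binom m2\big)^{-1}$. Let $\tau_j(l)=t_l$ for $l\le j$, and $\tau_j(l)=\infty$ otherwise. For $l\le j$, the left side of (4.1) equals

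$$\sum_{r<l}(d-r)(t_l-t_r)=\sum_{m=1}^l(t_m-t_{m-1})\sum_{r<m}(d-r)=l.\qquad∎$$

#### 4.1.4. Proof of Theorem 3.1

By Lemma 4.3, each of the three hypotheses provides a $\tau<1/p$ to which Proposition 4.2 applies.

Assume S.1 first. Call $x_i$ *separated* if the conclusion of Proposition 4.2 holds with $i$ in place of $1$. Suppose that $x_i$ is separated and lies in a hyperedge $e$. By orthogonal projection, there is a polynomial $P$ of degree at most $dk$ that agrees with $\mathbf 1_{x_i}$ on $e$ and whose coefficient vector has norm at most $n^\tau$.

Let $\mathcal T$ be the finite set consisting of the monomials of degree at most $dk$ and their negatives. Convexity and homogeneity give

$$\phi_{n,e}(\pm\mathbf 1_{x_i}|_e)\le Cn^{p\tau}\sum_{\varphi\in\mathcal T}\phi_{n,e}(\varphi|_e). \tag{4.6}$$

Under S.2, use the fundamental domains $a+[0,1)^d$ for $a\in\{0,\frac12\}^d$, and call $x_i$ separated if it is separated in each of them. Choose smooth cutoffs $\chi_a$, supported in the interiors of these domains and equal to $1$ on $a+[\frac14,\frac34]^d$. These smaller cubes cover the torus. For $a$ with $\chi_a(x_i)=1$, the function $\chi_aP$ is smooth on the torus and agrees with $\mathbf 1_{x_i}$ on $e$. So (4.6) holds with $\mathcal T$ consisting of the signed monomials multiplied by the cutoffs.

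Put $\sigma_i=\mathcal E_n(\mathbf 1_{x_i})+\mathcal E_n(-\mathbf 1_{x_i})$ if $x_i$ is separated, and $\sigma_i=0$ otherwise. Only hyperedges containing $x_i$ contribute to $\sigma_i$, so summing (4.6) gives

$$\frac1n\sum_{i=1}^n\sigma_i\le C(k+1)\,n^{p\tau-1}\sum_{\varphi\in\mathcal T}\mathcal E_n(\varphi|_{\Omega_n}).$$

The last sum is bounded in probability by E.3. By E.2 the $\sigma_i$ are exchangeable, so a fixed $\sigma_i$ exceeds $L$ times their average with probability at most $1/L$. Also, a fixed $x_i$ is separated with probability tending to one. The first assertion follows for any $c\in(0,1-p\tau)$.

Finally, $\mathcal E_n^{1/p}$ is subadditive, being the gauge of the convex set $\{\mathcal E_n\le1\}$. Hence the energy of $\sum_{i\le N}y_i\mathbf 1_{x_i}$, which satisfies the constraints, tends to zero in probability. ∎

### 4.2. The well-posed case

Assume (3.3). Since $\gamma\le k/d$, we have $kp>d$. Choose constants $\beta$, $q$ and an integer $M\ge1$ with

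$$\frac1p<\beta<\gamma,\qquad\frac1{p\beta}<q<1,\qquad\frac{q^M}p<\frac1{3d}.$$

Put $\nu_j=n^{-q^j}$ for $0\le j\le M$. Let $\varepsilon=\varepsilon_n$ be an integer power of two with $\varepsilon^k\asymp n^{-1/(3d)}$. Then

$$\nu_{j-1}^{-1/p}\nu_j^\beta\to0\quad(1\le j\le M),\qquad\nu_M^{-1/p}\varepsilon^k\to0. \tag{4.7}$$

#### 4.2.1. Hyperedges along curves

Fix $\nu\in\{\nu_1,\dots,\nu_M\}$ and put $\delta_l=\nu^{1/(ld-l+1)}$. Then $\delta_1\le\dots\le\delta_k\to0$ and $\prod_l\delta_l=\nu^\gamma$.

A *curve* is a polynomial map $\Gamma:\mathbb R\to\mathbb R^d$ of degree at most $k$, with coefficients bounded by $2^{k+1}$, whose first coordinate is $r$ plus a constant. Its $l$-th *tube* is

$$\{\Gamma(r)+w:\ 2l\delta_l\le r\le(2l+1)\delta_l,\ w\perp\mathbf e_1,\ |w|_\infty\le\delta_l^{\,l}\}.$$

The tube has volume $2^{d-1}\nu$ and vanishing diameter, so we regard it as a subset of the torus. We also partition the torus into cubes of side $1/\lceil n^{1/(2d)}\rceil$.

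**Lemma 4.4.** *Almost surely, for all large $n$, every tube contains at least $cn\nu$ sample points, and every cube contains between $c\sqrt n$ and $C\sqrt n$ sample points.*

*Proof.* Round the coefficients of $\Gamma$ to multiples of $n^{-2k}$. Around the rounded curve, take the tube with the middle half of the parameter interval and half the width. Since $\delta_l\ge\delta_l^{\,l}\ge n^{-k}$, this smaller tube lies in the original one for large $n$.

There are polynomially many such smaller tubes. Each has expected count at least $cn\nu\ge cn^{1-q}$, and each cube has expected count of order $\sqrt n$. Chernoff's bound, a union bound and the Borel–Cantelli lemma complete the proof. ∎

If one of the finitely many counting bounds in this proof fails, we set $\mathcal E_n=0$. Otherwise we proceed as follows.

For $x\in\Omega_n\subset[0,1)^d$, we draw a random hyperedge $\{x,\xi_1,\dots,\xi_k\}$. Start with $\Gamma_0(r)=x+r\mathbf e_1$ and $r_0=0$. For $l=1,\dots,k$, choose $\xi_l=\Gamma_{l-1}(r_l)+w_l$ uniformly among the sample points in the $l$-th tube of $\Gamma_{l-1}$, and set

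$$\Gamma_l(r)=\Gamma_{l-1}(r)+w_l\prod_{i=0}^{l-1}\frac{r-r_i}{r_l-r_i}.$$

For $i<l$ we have $r_l-r_i\ge\delta_l$, and $|w_l|_\infty\le\delta_l^{\,l}$. The added term therefore has coefficients bounded by $2^l$, so $\Gamma_l$ is again a curve. By construction, $\Gamma_k(0)=x$ and $\Gamma_k(r_l)=\xi_l$ for every $l$.

Let

$$c_l=\prod_{1\le i\le k,\ i\ne l}\frac{r_i}{r_i-r_l}$$

be the Lagrange weights for extrapolation from $r_1,\dots,r_k$ to $0$. They sum to $1$. They satisfy $|c_l|\le(2k+1)^k$, because $|r_i-r_l|\ge\delta_i$ and $r_i\le(2k+1)\delta_i$. For smooth $\varphi$, the Lagrange remainder formula applied to $\varphi\circ\Gamma_k$ gives

$$\Big|\varphi(x)-\sum_{l=1}^kc_l\varphi(\xi_l)\Big|\le C_\varphi\prod_{l=1}^kr_l\le C_\varphi\nu^\gamma. \tag{4.8}$$

Write $\mathbb E_{x,j}$ for the average over these choices when $\nu=\nu_j$. It is a finite weighted sum determined by $x$ and the set $\Omega_n$.

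#### 4.2.2. The energy

Cut each cube into equal slabs, one for each of its sample points, and match slabs with points in order of first coordinate. This defines a map $\pi_n:\Omega\to\Omega_n$. Its cells $\pi_n^{-1}(x)$ have volume at least $c/n$, and it moves points by $O(n^{-1/(2d)})=o(\varepsilon^k)$.

For $f\in\mathrm L^p(\Omega)$, put

$$\Delta_h^kf(y)=\sum_{l=0}^k(-1)^{k-l}\binom klf(y+lh),\qquad\mathcal A_\varepsilon(f)=\varepsilon^{-k}\Big(\int\|\Delta_{\varepsilon h}^kf\|_p^p\,d\lambda(h)\Big)^{1/p}.$$

Our energy is

$$\mathcal E_n(u)=\mathcal A_\varepsilon(u\circ\pi_n)^p+\sum_{j=1}^M\frac1{n\nu_j^{\beta p}}\sum_{x\in\Omega_n}\mathbb E_{x,j}\Big|u(x)-\sum_{l=1}^kc_lu(\xi_l)\Big|^p. \tag{4.9}$$

The first term determines the continuum limit, and the remaining terms exclude spikes.

Every integrand and summand in (4.9) is the $p$-th power of the absolute value of a linear form in at most $k+1$ values of $u$. Grouping them by vertex set puts $\mathcal E_n$ in the form (3.1), with E.1 and E.2 satisfied.

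For smooth $\varphi$, the quotient $\varepsilon^{-k}\Delta^k_{\varepsilon h}(\varphi\circ\pi_n)$ converges uniformly to $(h\cdot\nabla)^k\varphi$. By (4.8), the $j$-th remaining term is $O(\nu_j^{(\gamma-\beta)p})$, which tends to zero. This proves part 1 of Theorem 3.2, and hence E.3.

#### 4.2.3. Compactness

Define the Steklov means

$$K_rf=f-(-1)^k\int\Delta^k_{rh}f\,d\lambda(h)=\sum_{l=1}^k(-1)^{l+1}\binom kl\int f(\cdot+lrh)\,d\lambda(h).$$

These are commuting convolution operators that fix constants. For $r\le1$ the kernel is bounded by $Cr^{-d}$ and has $\mathrm L^1$ norm at most $2^k$. Hence $\|K_rf\|_\infty\le Cr^{-d/p}\|f\|_p$. For fixed $r$, continuity of translations and the Arzelà–Ascoli theorem show that $K_r:\mathrm L^p(\Omega)\to\mathrm C(\Omega)$ is compact.

**Lemma 4.5.** *Suppose that $\mathcal A_{\varepsilon_n}(f_n)$ is bounded, and let $g_n=K_{\varepsilon_n}f_n$. Then $\|f_n-g_n\|_p\le C\varepsilon_n^k$, and the sequence $g_n-\int f_n$ is precompact in $\mathrm C(\Omega)$.*

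*Proof.* We may assume that $\int f_n=0$. Since $\Delta_{2h}f=\Delta_hf+\Delta_hf(\cdot+h)$, we have $\|\Delta^k_{2h}f\|_p\le2^k\|\Delta_h^kf\|_p$. Thus, for every power of two $r\ge\varepsilon_n$,

$$\|f_n-K_rf_n\|_p\le Cr^k. \tag{4.10}$$

As $r\to\infty$, the periodized kernel of $K_r$ tends uniformly to $1$. So $\|K_rf_n\|_p\le\frac12\|f_n\|_p$ for a fixed large $r$, and (4.10) shows that $\|f_n\|_p$ is bounded.

Next, the identity

$$K_rf-K_{2r}f=K_r(f-K_{2r}f)-K_{2r}(f-K_rf)$$

and (4.10) give $\|K_rf_n-K_{2r}f_n\|_\infty\le Cr^{k-d/p}$ for powers of two $r\in[\varepsilon_n,\frac12]$. Since $k>d/p$, summation yields $\|g_n-K_rf_n\|_\infty\le Cr^{k-d/p}$. For each fixed $r$ the sequence $K_rf_n$ is precompact, and letting $r\to0$ proves the claim. ∎

**Proposition 4.6 (Compactness and liminf-inequality).** *Suppose that $\mathcal E_n(u_n)$ and $u_n(x_1)$ are bounded. Along a subsequence, there is a continuous $u\in\mathrm W^{k,p}(\Omega)$ such that*

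$$\max_{i\le n}|u_n(x_i)-u(x_i)|\to0,\qquad\mathcal E_\infty(u)\le\liminf\mathcal E_n(u_n).$$

*Proof.* Put $f_n=u_n\circ\pi_n$ and $g_n=K_\varepsilon f_n$. For $x\in\Omega_n$, let $\hat g_n(x)$ be the mean of $g_n$ over the cell of $x$. By Jensen's inequality and Lemma 4.5,

$$\|u_n-\hat g_n\|_{\mathrm L^p(\mu_n)}\le C\|f_n-g_n\|_p\le C\varepsilon^k. \tag{4.11}$$

For $w:\Omega_n\to\mathbb R$, define $P_0w=w$ and

$$P_jw(x)=\mathbb E_{x,j}\sum_{l=1}^kc_lw(\xi_l)\qquad(1\le j\le M).$$

Each $P_j$ fixes constants, has bounded norm on $\mathrm L^\infty(\mu_n)$, and couples only points at distance $o(1)$. The same is then true of $Q=P_1\cdots P_M$.

By Lemma 4.4, $\xi_l$ equals any given sample point with probability at most $C/(n\nu_j)$. Hölder's inequality gives

$$\|P_jw\|_\infty\le C\nu_j^{-1/p}\|w\|_{\mathrm L^p(\mu_n)}. \tag{4.12}$$

This also holds for $j=0$, since $\nu_0=1/n$. By (4.9) and Jensen's inequality, $\|u_n-P_ju_n\|_{\mathrm L^p(\mu_n)}\le C\nu_j^\beta$.

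Now write

$$u_n-Q\hat g_n=\sum_{j=1}^MP_0\cdots P_{j-1}(u_n-P_ju_n)+Q(u_n-\hat g_n).$$

In each term, apply (4.12) to the operator that acts first and the $\mathrm L^\infty$ bound to the others. With (4.11) and (4.7), this gives

$$\|u_n-Q\hat g_n\|_\infty\le C\sum_{j=1}^M\nu_{j-1}^{-1/p}\nu_j^\beta+C\nu_M^{-1/p}\varepsilon^k\to0.$$

The $g_n$ are equicontinuous by Lemma 4.5, so the three properties of $Q$ imply $\max_{\Omega_n}|Q\hat g_n-g_n|\to0$. Hence $\max_{\Omega_n}|u_n-g_n|\to0$.

In particular $g_n(x_1)$ is bounded. Along a subsequence, $g_n$ therefore converges uniformly to a continuous function $u$. Then $u_n\to u$ uniformly on the sample, and $f_n\to u$ in $\mathrm L^p(\Omega)$.

The functions $(y,h)\mapsto\varepsilon^{-k}\Delta^k_{\varepsilon h}f_n(y)$ are bounded in $\mathrm L^p(dy\otimes d\lambda)$. Moving the differences onto a test function shows that they converge to $(h\cdot\nabla)^ku$ in distributions, and hence weakly in $\mathrm L^p$. The monomials of degree $k$ in $h$ are linearly independent, so integration against a dual family shows that all $k$-th derivatives of $u$ lie in $\mathrm L^p(\Omega)$. Weak lower semicontinuity of the norm gives the liminf-inequality. ∎

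#### 4.2.4. Proof of Theorem 3.2

It remains to prove part 2. The function $\mathcal E_n^{1/p}$ is a seminorm on a finite-dimensional space, so (3.2) has a minimizer $u_n$. Let $I$ be the infimum of $\mathcal E_\infty$ under the label constraints, which are meaningful because $kp>d$.

Mollifications of a constrained function converge both in $\mathrm W^{k,p}$ and uniformly. Their values at $x_1,\dots,x_N$ can then be corrected by vanishing multiples of fixed smooth bumps. So $I$ is also the infimum over smooth constrained functions, and part 1 gives $\limsup\mathcal E_n(u_n)\le I$.

By Proposition 4.6, every subsequence of $(u_n)$ has a further subsequence converging uniformly on the sample to some $u\in\mathrm W^{k,p}(\Omega)$. This limit satisfies the constraints, and

$$I\le\mathcal E_\infty(u)\le\liminf\mathcal E_n(u_n)\le I.$$

Thus $u$ is a minimizer. By strict convexity, any two minimizers have the same $k$-th derivatives. Their difference is a periodic polynomial that vanishes at $x_1$, and is therefore zero. The minimizer is unique, so the whole sequence converges, together with its energies. ∎

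## 5. Conclusion

The condition $p>d$ found in [16] can be improved by redesigning hyperedges of size $k+1$. Under E.1–E.3, the best possible threshold is $d/H_k$, up to an additive constant. In particular, well-posed quadratic learning on random data is possible with a hyperedge size independent of $n$, but that size must be exponential in the dimension.

Some gaps remain. For $k\ge3$, conditions (c) and (3.3) differ slightly, and we do not know whether (3.3) is exact for fixed $k$ and large $d$. For $p=2$, the exponential growth rate of the least hyperedge size is located only between $1.5$ and $\sqrt{\mathrm e}\approx1.65$. The borderline case $p=p^*$ is not treated. Our constants also depend on $d$ and $k$, so the results do not say at what sample size the transition becomes visible.
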